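# Robust regression with many parameters via symmetry and random addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many parameters a robust regression fit can carry when the errors have arbitrary tails. Let $p$ be the number of parameters and $h$ the largest leverage of a fixed design. For i.i.d. symmetric errors and a smooth, bounded, odd and monotone score with positive mean derivative, every linear contrast of the M-estimator is asymptotically normal, with the classical variance, once $h\log(2p)\to0$. For balanced designs this allows $p\log(2p)=o(n)$, while the classical theory requires $p^{3/2}\log n=o(n)$. The logarithm is sharp in the worst case: if $h\log p$ is unbounded, then for some designs and one fixed symmetric error law, no estimator attains the Gauss–Markov rate. Thus Huber's suggestion that $h\to0$ may suffice under symmetry is false in general. We prove it for errors satisfying a Poincaré inequality and scores such as the arctangent. By averaging fits to random sums or differences of pairs, we further attain the Hodges–Lehmann variance under $h\log(2p)\to0$ for every square-integrable error density. This covers all contrasts of a model with intercept if the density is symmetric, and the slope contrasts otherwise.

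**Keywords:** Robust regression; Addition sequence; Leverage; Increasing dimension; Platykurtic and heavy-tailed errors

## 1. Introduction

Many estimators of a regression function are linear fits with a growing number $p$ of parameters. For the least squares (LS) fit, the theory is simple. If the errors are i.i.d. with mean zero and finite variance, then all linear contrasts are asymptotically normal as soon as the largest leverage $h$ tends to zero (Huber, 1973). This guarantee is lost for heavy-tailed errors, so it is natural to ask whether a robust fit has a guarantee of the same scope.

There are two main lines of work. The first keeps the fitted model small by working locally. Cai and Zhou (2009) used medians over bins. Wang et al. (2021) added the observations in pairs before a local least absolute deviation (LAD) fit. For a symmetric error density $f$, the added errors remain symmetric, and their density at zero is proportional to $\int f^2$. The resulting estimator tolerates both platykurtic and heavy-tailed errors, and its theory concerns a fixed number of local coefficients.

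The second line lets $p$ grow. For M-estimators, Huber (1973) required $hp^2\to0$, and Yohai and Maronna (1979) required $hp^{3/2}\to0$. Portnoy (1985) reached $(p\log n)^{3/2}=o(n)$ under further conditions on the design. Mammen (1989) obtained a stochastic expansion under $hn^{1/3}(\log n)^{2/3}\to0$. None of these conditions allows $p$ to reach $n^{2/3}$. Huber (1981, Section 7.4) suggested that $h\to0$ might already be enough when the errors and the loss are both symmetric.

In this paper, we find the sharp leverage condition for symmetric errors with arbitrary tails. For a smooth bounded score, $h\log(2p)\to0$ is sufficient, with no other condition on the design (Theorem 1 and Corollary 1). Given $h\to0$, the Gauss–Markov rate is attainable for all designs and all symmetric error laws if and only if $h\log p$ is bounded (Theorem 3). The logarithm disappears for a class of light-tailed errors and slowly saturating scores (Theorem 4).

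Symmetry is the one structural property of the errors that the argument needs. Addition preserves it and subtraction creates it. We use this to carry the variance of the random addition estimator of Wang et al. (2021) to designs with $h\log(2p)\to0$, for every square-integrable error density. For slope contrasts, the density may be asymmetric (Theorem 2).

## 2. Estimation methodology

Consider the regression model

$$Y_i=x_i^T\beta+\epsilon_i,\qquad 1\le i\le n,\tag{1}$$

where the design matrix $X=(x_1,\dots,x_n)^T$ is fixed and has rank $p$, and $\beta\in\mathbb R^p$ is unrestricted. In nonparametric regression, $x_i$ is a vector of basis functions evaluated at the $i$th design point, and the mean contains an additional vector $d$ of approximation errors.

For a contrast $a^T\beta$ with $a\ne0$, define

$$\sigma_a^2=a^T(X^TX)^{-1}a,\qquad h_i=x_i^T(X^TX)^{-1}x_i,\qquad h=\max_ih_i .$$

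We call $\sigma_a$ the Gauss–Markov rate. Note that $\sum_ih_i=p$. The design is called balanced if $h=O(p/n)$. In limit statements, $X$, $p$, $\beta$ and $a$ may vary, while the error law and the score are fixed. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

### 2.1. An illustration

Two heuristic calculations explain the results. Take $X^TX=I$ and $\|a\|=1$, and let $v_i$ be the error of the $i$th fitted value, so that $v_i^2$ is of order $h_i$. A Taylor expansion of the estimating equation leaves a remainder of size $\sum_i|x_i^Ta|v_i^2$. This can be as large as $(hp)^{1/2}$, which diverges if $p\gg n^{1/2}$. However, the entire remainder changes sign when all errors change sign. For symmetric errors its mean is zero, so only its variance has to be bounded.

Next, consider $p$ groups with $1/h$ observations each. If a fraction $\delta$ of the errors are enormous, then about $p\delta^{1/h}$ groups contain nothing else. One such group ruins the estimation of the sum of the group means. This points to $h\log p$ as the relevant quantity.

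### 2.2. Estimation methodology with symmetric errors

We use a score $\psi$ that satisfies the following condition.

**(A)** $\psi$ is odd and differentiable, $|\psi|\le1$, $0\le\psi'\le1$, $\psi'(0)>0$, and $|\psi'(t)-\psi'(t')|\le|t-t'|$.

The three constants 1 are a normalization, since multiplying $\psi$ by a positive number does not change the estimator. Examples are $\tanh t$, $t(1+t^2)^{-1/2}$ and $(2/\pi)\arctan t$. Let $\rho(t)=\int_0^t\psi$, and for a tuning constant $s>0$ define

$$\hat\beta_s=\arg\min_b\sum_{i=1}^n\rho\Big(\frac{Y_i-x_i^Tb}{s}\Big),\qquad \hat\beta=\hat\beta_1 .\tag{2}$$

If the minimizer is not unique, we take the one with the smallest residual sum of squares. We first give a finite-sample result.

**Theorem 1.** *Assume (A). Let the errors in (1) be independent and symmetric about 0, with $\gamma_i=\mathrm E\psi'(\epsilon_i)\ge\gamma>0$. Define*

$$R_a=a^T(\hat\beta-\beta)-a^T\Big(\sum_i\gamma_ix_ix_i^T\Big)^{-1}\sum_ix_i\psi(\epsilon_i).$$

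*For every design there is an event $\mathcal A$ with*

$$P(\mathcal A^c)\le\frac{3p}{h}\exp\Big(-\frac{\gamma^4}{2^{14}h}\Big),\tag{3}$$

*on which the minimizer defining $\hat\beta$ is unique, such that the following hold for all $a\ne0$ and $t>0$.*

*(a) $P\{|a^T(\hat\beta-\beta)|>t\sigma_a,\ \mathcal A\}\le2\exp(-\gamma^2t^2/256)$.*

*(b) $\mathrm E[R_a^2\,1_{\mathcal A}]\le Ch\sigma_a^2/\gamma^6$, where $C$ is an absolute constant.*

*(c) On $\mathcal A$, replacing $Y$ by $Y+d$ with $\|d\|\le\gamma^2/128$ changes $a^T\hat\beta$ by at most $4\|d\|\sigma_a/\gamma$.*

The errors need not have a moment, a density or a common law. The dimension enters only through (3).

**Corollary 1.** *Assume (A), and let the errors be i.i.d. and symmetric. Fix $s$ with $\mathrm E\psi'(\epsilon_1/s)>0$. If $h\log(2p)\to0$, then for every sequence of contrasts,*

$$\frac{a^T(\hat\beta_s-\beta)}{\sigma_a}\xrightarrow{d}N\Big(0,\ \frac{s^2\,\mathrm E\psi^2(\epsilon_1/s)}{\{\mathrm E\psi'(\epsilon_1/s)\}^2}\Big).\tag{4}$$

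*The same holds if the mean vector is $X\beta+d$ with $\|d\|\to0$.*

**Remark 1.** Student errors, including Cauchy errors, can be written as $\omega_iZ_i$, where $Z_i$ is standard normal and $\mathrm E\omega_i^{-2}=1$. An oracle who knows the scales $\omega_i$ would use weighted LS. By the Cauchy–Schwarz inequality, its conditional variance is at least $\sigma_a^2/W$, where $W$ is a fixed weighted average of the $\omega_i^{-2}$. Since $\mathrm EW=1$, under Corollary 1 the single estimator (2) matches the rate of this oracle for every contrast.

### 2.3. Estimation methodology with random addition

The variance in (4) can be large for platykurtic errors, and asymmetric errors are not covered. Pairing the observations deals with both problems.

Let $n$ be even and fix $\xi\in\{1,-1\}$. For a perfect matching $\pi$ of $\{1,\dots,n\}$, form the sequence

$$Y_i+\xi Y_j=(x_i+\xi x_j)^T\beta+\eta_{ij},\qquad\eta_{ij}=\epsilon_i+\xi\epsilon_j,\tag{5}$$

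over its pairs $i<j$. We consider two cases.

* **Addition:** $\xi=1$, the errors are symmetric, and the column space of $X$ contains the constant vector.
* **Difference:** $\xi=-1$, the errors need not be symmetric, and $\sum_ix_i=0$. An unknown intercept is absorbed in the error law.

For i.i.d. errors, the $n/2$ new errors are independent and symmetric in both cases. Let $\hat\beta_{s,\pi}$ be the estimator (2) computed from (5), with any measurable choice if the paired design is singular. Draw $N$ independent uniform matchings, independently of the data, and define

$$\hat\beta^{\,\mathrm{add}}=\frac1N\sum_{r=1}^N\hat\beta_{s,\pi_r}.\tag{6}$$

**Theorem 2.** *Assume (A), and let the errors be i.i.d. with a density $f$ such that $\int f^2<\infty$. In either case above, suppose that*

$$s\to0,\qquad N\to\infty,\qquad Nh\log(2p/h)=o(s^4).\tag{7}$$

*Then for every sequence of contrasts,*

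$$\frac{a^T(\hat\beta^{\,\mathrm{add}}-\beta)}{\sigma_a}\xrightarrow{d}N\Big(0,\ \frac1{12(\int f^2)^2}\Big).$$

*The same holds if the mean vector is $X\beta+d$ with $\|d\|=o(s^3)$.*

**Remark 2.** Condition (7) can be met whenever $h\log(2p)\to0$. With $\delta=h\log(2p/h)$, take $s=\delta^{1/8}$ and $N=\lceil\delta^{-1/4}\rceil$. These choices depend only on the design.

**Remark 3.** The variance factor is the one found by Wang et al. (2021, Theorem 3) for a local linear fit with random addition. If the error variance is finite, the efficiency of (6) relative to LS is at least $108/125$ for every contrast, by the inequality of Hodges and Lehmann (1956).

Now we apply Theorem 2 to a global basis under the equidistant design.

**Corollary 2.** *Let $Y_i=m(i/n)+\epsilon_i$ with $n$ even, where $m$ is 1-periodic and Hölder of order $\alpha>1/2$, and the errors are i.i.d. with a symmetric square-integrable density $f$. Assume (A). Let $\hat m$ be the trigonometric polynomial with an odd number $p\asymp n^{\kappa}$ of coefficients fitted by (6), where $1/(2\alpha)<\kappa<1$, $\xi=1$, $s=1/\log n$ and $N=\lceil\log n\rceil$. Then for every $z$,*

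$$(n/p)^{1/2}\{\hat m(z)-m(z)\}\xrightarrow{d}N\Big(0,\ \frac1{12(\int f^2)^2}\Big).$$

This choice of $p$ undersmooths, so that the approximation error is negligible.

## 3. Comparison to existing results

Table 1 lists sufficient conditions for the normal approximation of arbitrary contrasts in a fixed design.

**Table 1.** Conditions on the design.

| Result | General design | Balanced design |
|---|---|---|
| LS, finite variance | $h\to0$ | $p=o(n)$ |
| Huber (1973) | $hp^2\to0$ | $p^3=o(n)$ |
| Yohai and Maronna (1979) | $hp^{3/2}\to0$ | $p^{5/2}=o(n)$ |
| Mammen (1989) | $hn^{1/3}(\log n)^{2/3}\to0$ | $p^{3/2}\log n=o(n)$ |
| Corollary 1 and Theorem 2 | $h\log(2p)\to0$ | $p\log(2p)=o(n)$ |

The earlier results on M-estimators allow asymmetric errors, for which a bias of order $(hp)^{1/2}\sigma_a$ can occur (Huber, 1973; Mammen, 1989). Corollary 1 assumes symmetry. The difference case of Theorem 2 avoids both symmetry and this bias by changing the estimator.

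When $p/n$ tends to a positive limit, El Karoui et al. (2013), Donoho and Montanari (2016) and El Karoui (2018) described M-estimators for random designs. Lei et al. (2018) proved coordinatewise normality for fixed designs in that regime. They assume a strongly convex loss, errors that are smooth functions of normal variables, and further conditions on the design. Under weak assumptions on the errors, d'Orsi et al. (2021), Tajdini et al. (2026) and Li and Neykov (2026) bound global estimation or prediction errors. A bound on the norm of the fitted error loses a factor $p^{1/2}$ when applied to one contrast.

Several ingredients of our proofs have been used before. Variance inequalities were applied to M-estimators by El Karoui (2018) and Lei et al. (2018), and the latter use symmetry to remove the bias. Pairwise differences underlie rank regression (Jaeckel, 1972), and Pensia et al. (2025) use them to symmetrize errors. Averaging over matchings is the representation of a U-statistic in Hoeffding (1963). The main new step is Lemma 2. It bounds, in operator norm and without a dimension factor, the matrix of changes in a localized fit caused by reversing one error sign at a time.

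## 4. The sharp leverage condition

In this section, we show that the logarithm is needed by every estimator. Let $0<h_\nu\le1$ with $h_\nu\to0$, and let $p_\nu$ be positive integers. Denote by $\mathcal D_\nu$ the set of designs of full column rank with at most $p_\nu$ columns and largest leverage at most $h_\nu$.

**Theorem 3.** *Assume (A), and let the errors be i.i.d. The following statements are equivalent.*

*(i) The sequence $h_\nu\log p_\nu$ is bounded.*

*(ii) For every symmetric error law there is $s_0$ such that, for each fixed $s\ge s_0$, (4) holds for all sequences of designs in $\mathcal D_\nu$ and all contrasts.*

*(iii) For every symmetric error law and all sequences of designs in $\mathcal D_\nu$ and of contrasts, there are estimators $T_\nu$, which may depend on the error law, such that $(T_\nu-a^T\beta)/\sigma_a$ is bounded in probability uniformly in $\beta$.*

**Remark 4.** Taking $h_\nu\to0$ and $h_\nu\log p_\nu\to\infty$ disproves Huber's suggestion. The counterexample is a balanced one-way layout, and its errors follow one fixed scale mixture of centered normal laws.

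The counterexample uses very heavy tails. For light tails and suitable scores, Huber's condition is enough.

**Theorem 4.** *Assume (A) and $\inf_t(1+t^2)\psi'(t)>0$. Let the errors be i.i.d. and symmetric, and let them satisfy the Poincaré inequality $\mathrm{Var}\,u(\epsilon_1)\le C_P\,\mathrm Eu'(\epsilon_1)^2$ for all smooth $u$. Then there are $h_0>0$ and $C$, depending only on $\psi$ and the error law, such that*

$$\mathrm ER_a^2\le Ch\sigma_a^2$$

*for every design with $h\le h_0$ and every $a$. In particular, (4) holds with $s=1$ whenever $h\to0$.*

The theorem covers the arctangent score with every symmetric log-concave error law, including the normal, Laplace and uniform laws.

## 5. Conclusion and discussion

For symmetric errors with arbitrary tails, a smooth robust fit can carry nearly as many parameters as LS can under finite variance. The loss is a factor $\log p$ in the leverage condition, and no estimator avoids it in the worst case. Random sums and differences then give the Hodges–Lehmann variance in the same range.

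Two questions remain open. First, Condition (A) excludes the LAD score and Huber's piecewise linear score. Theorem 2 uses smooth scores that approach the LAD score, and we do not know whether the exact LAD fit can replace them. Second, we do not know whether the logarithm can be removed for errors with polynomial tails, such as Cauchy errors. The constants in Theorem 1 have not been optimized.

## Appendix A. Lemmas

After a linear change of parameters, we assume in the proofs of the upper bounds that

$$X^TX=I,\qquad\beta=0,\qquad\|a\|=1.$$

Then $\sigma_a=1$, $h_i=\|x_i\|^2$, and $H=XX^T$ is an orthogonal projection. The proofs use only $h_i\le h\le1$, so $h$ may be any such upper bound. We write $e_j$ for the $j$th coordinate vector, and apply scalar functions to vectors coordinatewise.

**Lemma 1.** *(a) Let $U$ be a function of $n$ independent uniform signs, let $U^j$ be its value when the $j$th sign is reversed, and put $\Gamma=\sum_j(U^j-U)^2$. Then $\mathrm{Var}\,U\le\mathrm E\Gamma/4$. If $\Gamma\le A$ everywhere, then $P(|U-\mathrm EU|>t)\le2e^{-t^2/A}$.*

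*(b) Let $Z$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $h$. If $\mathrm EZ\succeq\mu I$, then $P\{\lambda_{\min}(Z)\le\mu/2\}\le pe^{-\mu/(8h)}$. If $\mathrm EZ=\mu I$ and $t>\mu$, then $P(\|Z\|\ge t)\le p(e\mu/t)^{t/h}$.*

*(c) Let $A_{ij}$, $1\le i,j\le q$, be symmetric $p\times p$ matrices with $\sum_{i,j}A_{ij}=0$, $\|A_{ij}\|\le L$ and $q^{-1}\|\sum_{i,j}A_{ij}^2\|\le V$. For a uniform permutation $\pi$,*

$$P\Big(\Big\|\sum_iA_{i\pi(i)}\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{12V+4\sqrt2Lt}\Big).$$

**Proof.** See Boucheron et al. (2013, Theorems 3.1 and 5.3) for (a), Tropp (2012, Theorem 1.1) for (b), and Mackey et al. (2014, Corollary 10.3) for (c). $\square$

**Lemma 2.** *Assume (A). Let the $|\epsilon_i|$ be fixed, and let their signs be independent and uniform. Suppose that for some $\lambda,\tau\in(0,1]$,*

$$M=\sum_i\psi'(\epsilon_i)x_ix_i^T\succeq\lambda I,\qquad\sum_i\min(|\epsilon_i|,1)\,x_ix_i^T\preceq\tau I,\qquad h\le\lambda^2/16 .$$

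*Then there is a random vector $\tilde\beta$ with the following properties, for every unit vector $a$.*

*(a) $P(|a^T\tilde\beta|>t)\le2\exp\{-\lambda^2t^2/(64\tau)\}$.*

*(b) $\mathrm E\{a^T\tilde\beta-a^TM^{-1}X^T\psi(\epsilon)\}^2\le Ch/\lambda^6$ for an absolute constant $C$.*

*(c) The event $\mathcal B=\{\max_i|x_i^T\tilde\beta|\le\lambda/4\}$ satisfies*

$$P(\mathcal B^c)\le\frac{2p}h\exp\Big(-\frac{\lambda^4}{1024\tau h}\Big).$$

*(d) On $\mathcal B$, if $\|d\|\le\lambda^2/32$, the minimizer of $\sum_i\rho(\epsilon_i+d_i-x_i^Tb)$ is unique and lies within $2\|d\|/\lambda$ of $\tilde\beta$. In particular, $\hat\beta=\tilde\beta$ on $\mathcal B$.*

**Proof.** *Step 1: a localized equation.* Put $r=\lambda/2$. Let $\chi$ be the odd function whose derivative equals 1 on $[0,r/2]$, decreases linearly to 0 on $[r/2,3r/2]$, and vanishes afterwards. Then $\chi(t)=t$ for $|t|\le r/2$, $|\chi(t)|\le\min(|t|,r)$, and $\chi'$ is $(1/r)$-Lipschitz. Define

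$$\Phi(y,t)=\psi\{y-\chi(t)\}+\psi'(y)\chi(t).$$

Its derivative in $t$ is $\Phi_t=[\psi'(y)-\psi'\{y-\chi(t)\}]\chi'(t)$. Since $\psi$ is odd and $\psi'$ is even, (A) gives

$$\Phi(y,0)=\psi(y),\qquad\Phi(-y,-t)=-\Phi(y,t),\qquad|\Phi(-y,t)-\Phi(y,t)|\le2\min(|y|,1),\tag{8}$$

$$|\Phi_t(y,t)|\le\min(|t|,r),\qquad|\Phi_t(y,t)-\Phi_t(y,t')|\le2|t-t'|.\tag{9}$$

The matrices $M$ and $G=XM^{-1}X^T$ do not depend on the signs. They satisfy $\|G\|\le1/\lambda$ and $\|Ge_j\|\le\sqrt h/\lambda$. By (9), the map $v\mapsto G\Phi(\epsilon,v)$ is a contraction of $\mathbb R^n$ with constant $1/2$. Let $v$ be its unique fixed point,

$$v=G\Phi(\epsilon,v),\tag{10}$$

and put $\tilde\beta=X^Tv$, so that $v=X\tilde\beta$. By (8) and uniqueness, reversing all signs changes $v$ to $-v$. Hence $\mathrm Ev=0$.

*Step 2: reversing one sign.* Let $v^j$ be the fixed point after $\epsilon_j$ is replaced by $-\epsilon_j$. Let $J$ be the $n\times n$ matrix with entries $J_{lj}=v_l^j-v_l$. Define diagonal matrices $\Xi$ and $\Lambda$ by

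$$\Xi_{jj}=\Phi(-\epsilon_j,v_j^j)-\Phi(\epsilon_j,v_j^j),\qquad\Lambda_{ll}=\Phi_t(\epsilon_l,v_l).$$

Subtracting the two fixed point equations gives

$$Je_j=\Xi_{jj}Ge_j+G\{\Phi(\epsilon,v^j)-\Phi(\epsilon,v)\}.\tag{11}$$

Thus $\|Je_j\|\le2\sqrt h/\lambda+\|Je_j\|/2$, so every column of $J$ has norm at most $4\sqrt h/\lambda$. Also $J=HJ$ and $\|He_l\|=\sqrt{h_l}$, so every row of $J$ has norm at most $\sqrt h\,\|J\|$.

By (9) and Taylor's formula, (11) can be written as

$$J=G(\Xi+\Lambda J+Q),\qquad|Q_{lj}|\le J_{lj}^2 .\tag{12}$$

The squared operator norm of a matrix is at most the product of its largest absolute column sum and its largest absolute row sum. The bounds on the columns and rows of $J$ therefore give

$$\|Q\|\le\frac{4\sqrt h}{\lambda}\cdot\sqrt h\,\|J\|=\frac{4h}\lambda\|J\|.$$

By (8), $\|X^T\Xi\|^2=\|X^T\Xi^2X\|\le4\tau$. Taking norms in (12), we obtain

$$\|J\|\le\frac{2\sqrt\tau}\lambda+\frac12\|J\|+\frac{4h}{\lambda^2}\|J\|.$$

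Since $h\le\lambda^2/16$, it follows that for every choice of signs,

$$\|J\|\le8\sqrt\tau/\lambda,\qquad\|Q\|\le32h/\lambda^2 .\tag{13}$$

*Step 3: proof of (a) and (c).* The variable $U=a^T\tilde\beta=(Xa)^Tv$ has mean zero, and $\Gamma=\|J^TXa\|^2\le64\tau/\lambda^2$. Lemma 1(a) gives (a). Taking $a=x_l/\|x_l\|$ when $x_l\ne0$, it also gives

$$\mathrm Ev_l^2\le16h/\lambda^2\tag{14}$$

and $P(|v_l|>\lambda/4)\le2e^{-A/h_l}$, where $A=\lambda^4/(1024\tau)$. Rows with $x_l=0$ have $v_l=0$.

The function $t^{-1}e^{-A/t}$ increases on $(0,A]$. If $h\le A$, then

$$\sum_le^{-A/h_l}\le\sum_l\frac{h_l}he^{-A/h}=\frac phe^{-A/h},$$

which proves (c). If $h>A$, the bound in (c) exceeds 1.

*Step 4: proof of (b).* Put $w=GXa$. This vector does not depend on the signs, and $\|w\|\le1/\lambda$. The variable in (b) is $U=w^T\{\Phi(\epsilon,v)-\psi(\epsilon)\}$, and it has mean zero. Let $\Xi^0=\mathrm{diag}\{-2\psi(\epsilon_j)\}$. As in (12), the row vector of the differences $U^j-U$ is

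$$w^T(\Xi-\Xi^0+\Lambda J+Q).$$

By (8) and (9), $|\Xi_{jj}-\Xi_{jj}^0|\le|v_j^j|$ and $|\Lambda_{ll}|\le|v_l|$. Moreover, $v_j^j$ has the same law as $v_j$. Hence (13) and (14) give

$$\mathrm E\|(\Xi-\Xi^0)w\|^2\le\frac{16h}{\lambda^4},\qquad\mathrm E\|J^T\Lambda w\|^2\le\frac{1024h}{\lambda^6},\qquad\|Q^Tw\|^2\le\frac{1024h^2}{\lambda^6}.$$

The variance inequality in Lemma 1(a) proves (b).

*Step 5: proof of (d).* On $\mathcal B$ we have $\chi(v_i)=v_i$ for all $i$. Then (10) reads $M\tilde\beta=X^T\psi(\epsilon-v)+M\tilde\beta$, that is, $X^T\psi(\epsilon-v)=0$. Consequently, the gradient of the objective in (d) has norm at most $\|d\|$ at $\tilde\beta$.

If $\|b-\tilde\beta\|\le\lambda/8$, then $|x_i^Tb-d_i|\le\lambda/2$ for all $i$. On this ball the Hessian is therefore at least $M-(\lambda/2)I\succeq(\lambda/2)I$. Along each ray from $\tilde\beta$, the derivative of the objective is positive at distances in $(2\|d\|/\lambda,\lambda/8]$, and this interval is nonempty. By convexity, all minimizers lie within $2\|d\|/\lambda$ of $\tilde\beta$. The Hessian bound gives uniqueness. $\square$

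## Appendix B. Proof of Theorem 1 and Corollary 1

If $h>\gamma^2/64$, the right side of (3) exceeds 1, and we take $\mathcal A=\emptyset$. Otherwise, put $\lambda=\gamma/2$, $\tau=1$ and $\bar M=\mathrm EM\succeq\gamma I$.

The event $\mathcal E=\{M\succeq\lambda I\}$ depends only on the $|\epsilon_i|$, and $P(\mathcal E^c)\le pe^{-\gamma/(8h)}$ by Lemma 1(b). By symmetry, we may generate the errors by attaching independent uniform signs to the $|\epsilon_i|$. Apply Lemma 2 conditionally on the $|\epsilon_i|$, on the event $\mathcal E$, and let $\mathcal A=\mathcal E\cap\mathcal B$. Parts (c), (a) and (d) of the lemma give (3) and parts (a) and (c) of the theorem.

For part (b), it remains to replace $M^{-1}$ by $\bar M^{-1}$ in Lemma 2(b). Put $u=\bar M^{-1}a$, so that $(M^{-1}-\bar M^{-1})a=M^{-1}(\bar M-M)u$. Averaging first over the signs, we get

$$\begin{aligned}\mathrm E\big[\{a^T(M^{-1}-\bar M^{-1})X^T\psi(\epsilon)\}^21_{\mathcal E}\big]&\le\lambda^{-2}\,\mathrm E\|(M-\bar M)u\|^2\\&\le\lambda^{-2}\sum_ih_i(x_i^Tu)^2\le h/\lambda^4 .\end{aligned}\tag{15}$$

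This proves Theorem 1.

For Corollary 1, divide the data by $s$. The condition $h\log(2p)\to0$ implies $h\log(p/h)\to0$, so the right side of (3) tends to zero. By part (b),

$$a^T\hat\beta_s=\frac{s}{\mathrm E\psi'(\epsilon_1/s)}\sum_i(x_i^Ta)\psi(\epsilon_i/s)+o_p(1).\tag{16}$$

Since $\sum_i(x_i^Ta)^2=1$ and $|x_i^Ta|\le\sqrt h\to0$, Lindeberg's theorem gives (4). Part (c) handles the vector $d$. $\square$

## Appendix C. Proof of Theorem 2 and Corollary 2

By (7), $h\to0$, $n\ge p/h\to\infty$, and $Nh\to0$.

*Step 1: the paired designs.* Write $\pi(i)$ for the partner of $i$. The Gram matrix of (5) is

$$S_\pi=I+\xi\sum_ix_ix_{\pi(i)}^T .$$

Let $u=n^{-1/2}\sum_ix_i$ and $S=I+\xi uu^T$. We have $\|u\|=1$ in the addition case and $u=0$ in the difference case. Thus $I\preceq S\preceq2I$.

Generate $\pi$ by choosing a uniform subset $K$ of size $q=n/2$, and then a uniform bijection from $K$ to its complement. Let $W_{ij}=x_ix_j^T+x_jx_i^T$, and put

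$$y=n^{-1/2}\Big(\sum_{i\in K}x_i-\sum_{i\notin K}x_i\Big).$$

Given $K$, the sum $\sum_{i\in K}W_{i\pi(i)}$ has mean $uu^T-yy^T$. The signs defining $y$ have mean zero and covariance matrix at most $2I$, so $\mathrm E\|y\|^2\le2p/n\le2h$. Also,

$$\|W_{ij}\|\le2h,\qquad W_{ij}^2\preceq2h(x_ix_i^T+x_jx_j^T).$$

Centering an array decreases the sum of its squares in the semidefinite order. Hence Lemma 1(c) applies to the centered array $(W_{ij})_{i\in K,j\notin K}$ with $L=4h$ and $V=2h$. For $0<t\le1$,

$$P(\|S_\pi-S\|>2t)\le2p\,e^{-t^2/(47h)}+2h/t .$$

For fixed $t$, $N$ times the right side tends to zero. Therefore there is a sequence $\delta_n\to0$ such that, with probability tending to one,

$$\max_{r\le N}\|S_{\pi_r}-S\|\le\delta_n .\tag{17}$$

For large $n$, (17) implies $S_{\pi_r}\succeq I/2$, and each paired design has leverages at most $8h$.

*Step 2: linearization.* In both cases $\eta_{ij}$ has the law of $\epsilon_1-\epsilon_2$. Since $f\in L^2$, its density $g$ is bounded and continuous, with $g(0)=\int f^2$. Let $\psi_\infty=\lim_{t\to\infty}\psi(t)$. By dominated convergence,

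$$\gamma:=\mathrm E\psi'(\eta_{12}/s)=s\int\psi'(t)g(st)\,\mathrm dt=2\psi_\infty g(0)\,s\,\{1+o(1)\}.\tag{18}$$

Condition on matchings satisfying (17), and apply Theorem 1 to each sequence (5) divided by $s$. By (3), (7) and (18), all $N$ events $\mathcal A$ hold with probability tending to one. On these events, each remainder has $L^2$ norm

$$O(s\sqrt h/\gamma^3)=O(\sqrt h/s^2)=o(1)$$

in the original units. By Minkowski's inequality, so does their average.

The linear term for a matching $\pi$ is $(s/\gamma)a^TS_\pi^{-1}U_\pi$, where

$$U_\pi=\sum_{i<j,\ j=\pi(i)}(x_i+\xi x_j)\psi(\eta_{ij}/s).$$

Given $\pi$, this vector has mean zero and covariance matrix at most $S_\pi\preceq2I$. By (17), replacing $S_\pi^{-1}$ by $S^{-1}$ costs $O(\delta_n)$ in $L^2$. Thus

$$a^T\hat\beta^{\,\mathrm{add}}=\frac s\gamma\cdot\frac1N\sum_{r=1}^Na^TS^{-1}U_{\pi_r}+o_p(1).\tag{19}$$

*Step 3: averaging over matchings.* We now remove the conditioning on the matchings. Put $w=XS^{-1}a$, so that $\|w\|\le1$. Given the errors, the summands in (19) are i.i.d., and their unconditional second moment is at most 2. Their average therefore differs by $O_p(N^{-1/2})$ from their conditional mean

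$$\bar U=\frac1{n-1}\sum_{i<j}(w_i+\xi w_j)\psi(\eta_{ij}/s).$$

Let $\varphi(t)=\mathrm E\psi\{(t-\epsilon_1)/s\}$, so that $\mathrm E\varphi(\epsilon_1)=0$. The Hoeffding decomposition is

$$\psi(\eta_{ij}/s)=\varphi(\epsilon_i)+\xi\varphi(\epsilon_j)+\zeta_{ij},$$

where the $\zeta_{ij}$ are centered and uncorrelated, with variances at most 1. Their contribution to $\bar U$ has variance at most $2/(n-1)$.

With $\bar w=n^{-1}\sum_iw_i$, the coefficient of $\varphi(\epsilon_i)$ in $\bar U$ is

$$w_i+\xi\bar w+\xi\,\frac{\bar w-w_i}{n-1}.$$

The last term makes a contribution with variance at most $(n-1)^{-2}$. Next,

$$Xa=XSS^{-1}a=w+\xi\bar wH\mathbf 1 .$$

In the addition case $H\mathbf 1=\mathbf 1$, and in the difference case $\bar w=0$. In both cases $w_i+\xi\bar w=x_i^Ta$.

Let $F$ be the distribution function of the errors. As $s\to0$, $\varphi$ converges boundedly to $\psi_\infty(2F-1)$, and both functions have mean zero. Combining this with (18) and (19), we obtain

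$$a^T\hat\beta^{\,\mathrm{add}}=\frac1{g(0)}\sum_i(x_i^Ta)\{F(\epsilon_i)-1/2\}+o_p(1).$$

Lindeberg's theorem gives the stated limit.

Finally, pairing a vector $d$ gives a vector of norm at most $\sqrt2\|d\|$. If $\|d\|=o(s^3)$, Theorem 1(c) applies after division by $s$. It shows that each $a^T\hat\beta_{s,\pi_r}$ changes by $O(\|d\|/s)=o(1)$, uniformly in $r$. This proves Theorem 2.

For Corollary 2, let $B(z)$ consist of the functions $1$, $\sqrt2\cos(2\pi lz)$ and $\sqrt2\sin(2\pi lz)$ for $1\le l\le(p-1)/2$. Before normalization, $X^TX=nI$ and $\|B(z)\|^2=p$. Hence $h=p/n$, and $\sigma_a^2=p/n$ for $a=B(z)$. In particular, (7) holds. By Jackson's theorem, there is $\beta$ with $\sup_z|m(z)-B(z)^T\beta|=O(p^{-\alpha})$. Since $\kappa\alpha>1/2$, we have $\|d\|=O(n^{1/2-\kappa\alpha})=o(s^3)$ and $p^{-\alpha}=o(\sigma_a)$. Theorem 2 gives the result. $\square$

## Appendix D. Proof of Theorem 3

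We write $h=h_\nu$ and $p=p_\nu$.

*(i) implies (ii).* Choose $C_0\ge1$ with $h\log(p/h)\le C_0$ for all $\nu$. Put

$$\lambda=\frac{\psi'(0)}2,\qquad\tau=\frac{\lambda^4}{2048C_0},\qquad\mu_s=\mathrm E\min(|\epsilon_1|/s,1).$$

Since $\mu_s\to0$ as $s\to\infty$, there is $s_0$ such that $\mu_s<\tau$ and $(e\mu_s/\tau)^\tau\le e^{-2C_0}$ for all $s\ge s_0$. Fix such an $s$, and divide the data by $s$. By Lemma 1(b), the event

$$\mathcal E=\Big\{\sum_i\min(|\epsilon_i|/s,1)\,x_ix_i^T\preceq\tau I\Big\}$$

fails with probability at most $pe^{-2C_0/h}\le e^{-C_0/h}\to0$.

Condition (A) gives $|\psi'(t)-\psi'(0)|\le\min(|t|,1)$. Hence $M\succeq(2\lambda-\tau)I\succeq\lambda I$ on $\mathcal E$, and likewise $\mathrm EM\succeq\lambda I$. For large $\nu$, Lemma 2 therefore applies on $\mathcal E$. Its event $\mathcal B$ fails with conditional probability at most

$$(2p/h)e^{-2C_0/h}\le2e^{-C_0/h}\to0 .$$

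Parts (b) and (d) of Lemma 2, together with (15), give (16). Then (4) follows from Lindeberg's theorem.

*(ii) implies (iii).* Take $T_\nu=a^T\hat\beta_{s_0}$. The law of $\hat\beta_{s_0}-\beta$ does not depend on $\beta$.

*(iii) implies (i).* Suppose that $h_\nu\log p_\nu$ is unbounded, and put $r_\nu=\lceil1/h_\nu\rceil$. Then $(\log p_\nu)/r_\nu$ is unbounded. Choose $\nu_1<\nu_2<\cdots$ such that $p_{\nu_l}\ge4^{lr_{\nu_l}}$, and fix the error law

$$\sum_{l\ge1}2^{-l}N(0,p_{\nu_l}^2).$$

Consider the one-way layout with $p$ groups of $r=r_\nu$ observations. It belongs to $\mathcal D_\nu$. Take the contrast $\sum_j\beta_j$, for which $\sigma_a^2=p/r$.

Let $\nu=\nu_l$, and give the group means independent $N(0,p^2/r)$ priors. Reveal the mixture component of every error, which can only help the estimator. With probability at least

$$1-(1-2^{-lr})^p\ge1-\exp(-2^l),$$

some group has all its errors from the $l$th component $N(0,p^2)$.

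Given the data and the components, the group means are independent and normal. The mean of that group has posterior variance $p^2/(2r)=p\sigma_a^2/2$. Hence the posterior law of the contrast is normal with at least this variance. For any estimator $T_\nu$ and any fixed $t$,

$$\inf_\beta P_\beta\big(|T_\nu-a^T\beta|\le t\sigma_a\big)\le\exp(-2^l)+\frac{2t}{\sqrt{\pi p}} .$$

The right side tends to zero as $l\to\infty$, which contradicts (iii). $\square$

## Appendix E. Proof of Theorem 4

In this appendix, constants depend only on $\psi$ and the error law. The Poincaré inequality implies that all moments of the errors are finite, and it holds for the product law with the same constant (Ledoux, 2001). For a centered $C^1$ function $U$ of the errors, with $U$ and $\nabla U$ of polynomial growth, it gives

$$\mathrm EU^4=\mathrm{Var}(U^2)+(\mathrm EU^2)^2\le5C_P(\mathrm EU^4)^{1/2}(\mathrm E\|\nabla U\|^4)^{1/2}.$$

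Thus

$$(\mathrm EU^4)^{1/2}\le5C_P(\mathrm E\|\nabla U\|^4)^{1/2}.\tag{20}$$

Since $\psi'>0$, the fit $v=X\hat\beta$ is unique and odd in $\epsilon$. The inequality $\sum_i\rho(\epsilon_i-v_i)\le\sum_i\rho(\epsilon_i)$ shows that it grows at most linearly in $\epsilon$. Put

$$D=\mathrm{diag}\{\psi'(\epsilon_l-v_l)\},\qquad G=X(X^TDX)^{-1}X^T .$$

By the implicit function theorem, $v$ is $C^1$ with Jacobian $GD$. The matrix $D^{1/2}GD^{1/2}$ is an orthogonal projection, and $D\preceq I$. Therefore, for every vector $y$,

$$\|DGy\|^2\le y^TGy\le\sum_l\frac{y_l^2}{D_{ll}},\qquad\frac1{D_{ll}}\le C(1+\epsilon_l^2+v_l^2).\tag{21}$$

Let $\Delta=\max_l(\mathrm Ev_l^4)^{1/2}$, which is finite. We have $\mathrm Ev_i=0$, $\nabla v_i=DGHe_i$ and $\sum_lH_{il}^2=h_i$. By (20), (21) and Minkowski's inequality, $\Delta\le Ch(1+\Delta)$. Hence, if $h\le h_0$ with $h_0$ small enough,

$$\Delta\le Ch,\qquad\max_l\mathrm ED_{ll}^{-2}\le C.\tag{22}$$

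Put $w=Xa$, $\gamma=\mathrm E\psi'(\epsilon_1)>0$ and $D_0=\mathrm{diag}\{\psi'(\epsilon_l)\}$. The remainder $R_a=w^Tv-w^T\psi(\epsilon)/\gamma$ has mean zero. Since $GDw=w$ and $G=GH$,

$$\gamma\nabla R_a=DGy+DG(D_0-D)w+(D-D_0)w,\qquad y=H(\gamma I-D_0)w .$$

Each $y_l$ is a weighted sum of independent centered variables bounded by 1. Thus $(\mathrm Ey_l^4)^{1/2}\le C\sum_iH_{li}^2w_i^2$. By (21), (22) and the Cauchy–Schwarz inequality,

$$\mathrm E\|DGy\|^2\le C\sum_{l,i}H_{li}^2w_i^2=C\sum_ih_iw_i^2\le Ch .$$

Since $|(D-D_0)_{ll}|\le|v_l|$, each of the other two terms has squared norm at most $\sum_lw_l^2v_l^2/D_{ll}$. By (22), the mean of this sum is at most $Ch$. The Poincaré inequality now gives $\mathrm ER_a^2\le Ch$. Lindeberg's theorem gives (4) with $s=1$ when $h\to0$. $\square$
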